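# Kernel-Based Robust Markov Decision Processes Without the Smoothness Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (MDPs) can limit the effect of function approximation errors on a policy. For kernel averagers, Lim and Autef (2019) obtained a loss of at most $(2\epsilon+L_0)/(1-\gamma)$. Here $\epsilon$ is the error of the best approximation to the optimal value function, and $L_0$ measures how much that approximation varies between overlapping kernels. The term $L_0$ remains even when the approximation is exact. We remove it for every kernel averager, using a new robust MDP whose loss is at most $(2+\delta)\gamma\epsilon/(1-\gamma)$ for any $\delta>0$. The new MDP has more abstract states, but its size does not depend on $L_0$ or on the size of the original state space. For algorithms that sweep through the model, we show that the constant $2\gamma$ is optimal and that the exponent of the horizon in our cost is optimal up to an additive constant.

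## 1. Introduction

This paper is about computing a good policy for a large discounted MDP whose optimal value function can be approximated by a kernel averager (Gordon, 1995; Tsitsiklis & Van Roy, 1996). Interpolation, nearest-neighbor weighting and state aggregation are all averagers. Let $\epsilon$ be the best max-norm approximation error and let $H=1/(1-\gamma)$ be the horizon.

The standard solution can lose an amount of order $\epsilon H^2$. Petrik & Subramanian (2014) reduced this to $2\epsilon H$ for state aggregation by solving a robust MDP. Lim & Autef (2019) treated general averagers and proved the bound $(2\epsilon+L_0)H$. The extra term can cancel the advantage of kernels over aggregation. For linear interpolation of a smooth function on a grid of width $h$, the error $\epsilon$ has order $h^2$, whereas $L_0$ has order $h$.

We make two contributions. The first, Theorem 2, is the bound

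$$\|v^*-v^\pi\|_\infty\le\frac{(2+\delta)\gamma\epsilon}{1-\gamma}$$

for every kernel averager. Up to $\delta$, this is the guarantee of a policy that is greedy for the unknown best approximation (Singh & Yee, 1994). Suppose the state space splits into $n$ cells, on each of which at most $k$ kernels are active. For fixed $k$ and $\delta$, our robust MDP then has $nH^{(k-1)/2}$ states, up to a factor logarithmic in $1/\epsilon$. It is solved by value iteration.

The second contribution is a pair of lower bounds for algorithms that read the model in sweeps. A constant below $2\gamma$ requires memory linear in the number of states (Theorem 3). A loss of order $\epsilon H$ requires memory times sweeps of order at least $nH^{(k-4)/2}$, and the cost must be exponential in $k$ (Theorem 4). An increase in cost is therefore unavoidable when $L_0$ is removed.

### 1.1. Related works

Robust MDPs were developed by Nilim & El Ghaoui (2005) and Iyengar (2005). The closest results to ours are those of Petrik & Subramanian (2014) and Lim & Autef (2019). From them we take the ideas of letting nature choose a member state and of using policies as abstract actions. Li & Bertsekas (2025) bound the value error of soft aggregation by the variation of the optimal value over the support of a kernel, a quantity similar to $L_0$.

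Other routes to a loss linear in $H$ are known. Petrik & Zilberstein (2011) and Petrik (2012) handle linear features but solve NP-hard problems. Scherrer & Lesner (2012) need a small error at every iteration, and Weisz et al. (2022) need the action values of all policies to be approximable. Shariff & Szepesvári (2020) approximate only the optimal value and use a simulator and core states, but their policy loss bound has order $\epsilon H^2$.

Our approximation operator is a max-plus projection. Such projections, their quadratic basis functions, their error analysis and their interpretation as games come from Fleming & McEneaney (2000), Akian et al. (2008) and Gaubert et al. (2011). For their use in MDPs, see Lakshminarayanan & Bhatnagar (2014) and Bach (2019). Those bounds are relative to the error of the max-plus basis itself. We adapt the basis during the computation so that it competes with a given averager, without any regularity of the optimal value. We also use reward shaping (Ng et al., 1999), recentering as in biased aggregation (Bertsekas, 2019), and monotone iterates with error halving as in Sidford et al. (2018).

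Reductions from set disjointness are a standard tool for streaming lower bounds (Alon et al., 1999). Nearly orthogonal features were used for lower bounds in reinforcement learning by Du et al. (2020).

## 2. Problem setup

Consider an MDP $M=(S,A,p,r,\gamma)$ with finite $S$ and $A$, rewards in $[0,1]$ and $\gamma\in(0,1)$. As in the theorem of Lim & Autef, the model is given. For a policy $\pi$ define

$$(\mathcal T_\pi v)(i)=r(i,\pi(i))+\gamma\sum_{i'}p(i,\pi(i),i')\,v(i'),\qquad \mathcal Tv=\max_\pi\mathcal T_\pi v .$$

These operators are monotone, and adding a constant $c$ to $v$ adds $\gamma c$ to the result. Their fixed points $v^\pi$ and $v^*$ take values in $[0,H]$. We write $\pi_u$ for any greedy policy of $u\in\mathbb R^S$, so that $\mathcal T_{\pi_u}u=\mathcal Tu$. The *loss* of $\pi$ is $\|v^*-v^\pi\|_\infty$. Inequalities between vectors are entrywise, and scalars stand for constant vectors.

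### 2.1. Kernel Averager

A kernel averager is a nonnegative $|S|\times m$ matrix $\Phi$ whose rows $\Phi_i$ sum to one. Put

$$\epsilon=\min_w\|v^*-\Phi w\|_\infty$$

and fix a minimizer $w_0$. Constants are representable, so $\epsilon\le H/2$.

Partition $S$ into $n$ *cells* so that the rows in each cell span a space of dimension at most $k$, and put $d=k-1$. Every averager admits $n=1$ and $k=m$. If each row has at most $k$ nonzero entries, we may group the states by support instead. State aggregation has $k=1$ and $n=m$. Linear interpolation on a planar triangulation has $k=3$ and $n\le 2m$.

In each cell we choose states $i_0,\dots,i_d$ such that every state $i$ of the cell satisfies

$$\Phi_i=\Phi_{i_0}+\sum_{l=1}^d x_l(i)\,(\Phi_{i_l}-\Phi_{i_0}),\qquad x(i)\in[-2,2]^d. \tag{1}$$

To do so, fix any $i_0$. The differences $\Phi_i-\Phi_{i_0}$ have coordinate sum zero, so they span at most $d$ dimensions. Choose from them a basis whose absolute determinant cannot be more than doubled by exchanging one element. Cramer's rule gives (1). If the span has lower dimension, pad with $i_l=i_0$ and $x_l=0$. This is an approximate barycentric spanner. It depends only on $\Phi$ and can be found in polynomial time (Awerbuch & Kleinberg, 2008).

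By (1), on each cell

$$(\Phi w_0)(i)=(\Phi w_0)(i_0)+\langle g,x(i)\rangle,\qquad g_l=(\Phi w_0)(i_l)-(\Phi w_0)(i_0). \tag{2}$$

We call $g$ the *true slope* of the cell.

### 2.2. Sweep Algorithms

With memory proportional to $|S|$ one could solve $M$ directly, so a performance bound must be read together with its cost. We measure the cost as follows.

The *record* of state $i$ consists of $i$, $r(i,\cdot)$ and $p(i,\cdot,\cdot)$. A *sweep algorithm* has free access to $S$, $A$, $\gamma$ and $\Phi$. It reads the list of records $P$ times, in an order it does not control, and carries at most $B$ bits from one record to the next. Its computation on a record is unrestricted and may be randomized. It outputs a stationary policy whose action distribution at $i$ is determined by the final memory and the record of $i$.

Approximate value iteration at finite precision, followed by a greedy step, has this form. In particular, so does robust value iteration for the construction of Lim & Autef.

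## 3. Robust Solution

The optimal robust value of Lim & Autef (2019) is the solution of

$$w(j)=\min_{i:\,\Phi_{i,j}>0}(\mathcal T\Phi w)(i),\qquad j=1,\dots,m. \tag{3}$$

Their Theorem 1 bounds the loss of $\pi_{\Phi w}$ by $(2\epsilon+L_0)H$. Here $L_0$ is the largest value of $|w_0(j)-w_0(j')|$ over pairs of kernels that are positive at a common state.

A sharper analysis of (3) cannot eliminate $L_0$. Take four states with features $(1,0,0)$, $(0,1,0)$, $(\frac12,\frac12,0)$ and $(0,0,1)$. The first three move to state 1 with rewards $1$, $0$ and $\frac12$. State 1 may instead exit to state 4 with reward $\frac34$, and state 4 is absorbing with reward $\frac34$. Then

$$v^*=(H,\;H-1,\;H-\tfrac12,\;\tfrac34H),\qquad \epsilon=0,\qquad L_0=1.$$

The solution of (3) is $(\frac12H,\frac12\gamma H,\frac34H)$. For $H>2$ its greedy policy exits and loses $H/4$.

We therefore use a different robust MDP $\tilde M$. Each abstract state $j\in\tilde S$ has a cell $C(j)$ and a potential $b_j:C(j)\to\mathbb R$. Every cell has at least one abstract state. A step from $j$ runs as follows:

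1. The agent announces a policy $\pi:S\to A$ and a map $\sigma:S\to\tilde S$ with $i\in C(\sigma(i))$ for all $i$.
2. Nature selects $i\in C(j)$.
3. A successor $i'$ is drawn from $p(i,\pi(i),\cdot)$.
4. The next abstract state is $j'=\sigma(i')$.
5. The agent earns $r(i,\pi(i))-b_j(i)+\gamma b_{j'}(i')$.

For $w\in\mathbb R^{\tilde S}$ and $v\in\mathbb R^S$ define

$$(Uw)(i)=\max_{j:\,i\in C(j)}\{w(j)+b_j(i)\},\qquad (U^\sharp v)(j)=\min_{i\in C(j)}\{v(i)-b_j(i)\}.$$

Given continuation values $w$, the agent can let $\sigma$ attain the maxima in $Uw$ and take $\pi=\pi_{Uw}$. This one action is optimal against every choice of nature. The robust Bellman operator is therefore

$$\widetilde{\mathcal T}=U^\sharp\,\mathcal T\,U .$$

Both $U$ and $U^\sharp$ are monotone and commute with adding constants, so $\widetilde{\mathcal T}$ is a monotone $\gamma$-contraction. The operator $\Pi=UU^\sharp$ is also monotone and commutes with adding constants, and the definitions give $\Pi v\le v$.

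Robust values remain lower bounds on true values. In the next lemma, entries of $w$ may equal $-\infty$ provided that $Uw$ is finite.

**Lemma 1.** *If $w\le\widetilde{\mathcal T}w$ and $u=Uw$, then $u\le v^{\pi_u}\le v^*$ and*

$$\|v^*-v^{\pi_u}\|_\infty\le\gamma\|v^*-u\|_\infty .$$

*Proof.* Applying $U$ gives $u\le\Pi\mathcal Tu\le\mathcal Tu=\mathcal T_{\pi_u}u$. The iterates of $\mathcal T_{\pi_u}$ from $u$ thus increase to $v^{\pi_u}$, so $u\le\mathcal Tu\le v^{\pi_u}$. Hence

$$0\le v^*-v^{\pi_u}\le\mathcal Tv^*-\mathcal Tu\le\gamma\|v^*-u\|_\infty. \qquad\square$$

We now choose the potentials. Divide $[-4,4]^d$ into $q^d$ equal cubes and let $Y_q$ be the set of their centers. A *block* on a cell, with slope $\hat g\in\mathbb R^d$ and radius $R>0$, consists of $q^d$ abstract states with potentials

$$b_y(i)=\langle\hat g,x(i)\rangle-\frac R4\|x(i)-y\|_2^2,\qquad y\in Y_q. \tag{4}$$

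The block is *valid* if the true slope of the cell satisfies $\|g-\hat g\|_\infty\le R$.

**Lemma 2.** *Suppose that $\tilde S$ contains a valid block of radius $R$ on every cell. Then for every $u\in\mathbb R^S$,*

$$\Pi\mathcal Tu\ge v^*-\gamma\|v^*-u\|_\infty-2\epsilon-\frac{4dR}{q^2}.$$

*Proof.* Let $f=\Phi w_0$ and fix a cell with its valid block. Put $\xi=2(g-\hat g)/R$, which lies in $[-2,2]^d$. By (2) and (4), completing the square gives

$$f(i)-b_y(i)=c_y+\frac R4\|x(i)+\xi-y\|_2^2,$$

where $c_y$ does not depend on $i$. Thus $(U^\sharp f)(y)\ge c_y$, and for every $y\in Y_q$,

$$(\Pi f)(i)\ge c_y+b_y(i)=f(i)-\frac R4\|x(i)+\xi-y\|_2^2 .$$

The point $x(i)+\xi$ lies in $[-4,4]^d$, so some $y\in Y_q$ is within $4/q$ of it in every coordinate. This proves $\Pi f\ge f-4dR/q^2$.

Now let $e=\|v^*-u\|_\infty$. Since $\mathcal Tu\ge v^*-\gamma e\ge f-\epsilon-\gamma e$, we obtain

$$\Pi\mathcal Tu\ge f-\frac{4dR}{q^2}-\epsilon-\gamma e .$$

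The claim follows from $f\ge v^*-\epsilon$. □

**Theorem 1.** *Under the hypothesis of Lemma 2, let $w^*$ be the optimal robust value of $\tilde M$ and let $u=Uw^*$. Then*

$$\|v^*-v^{\pi_u}\|_\infty\le\frac{\gamma}{1-\gamma}\Big(2\epsilon+\frac{4dR}{q^2}\Big).$$

*Proof.* We have $u=\Pi\mathcal Tu$, and $u\le v^*$ by Lemma 1. By Lemma 2, $e=\|v^*-u\|_\infty$ satisfies $e\le\gamma e+2\epsilon+4dR/q^2$. Solve for $e$ and apply Lemma 1. □

If states are grouped by support, the blocks with $\hat g=0$ and $R=L_0$ are valid. Theorem 1 then replaces $L_0$ by $4dL_0/q^2$. This alone is not enough, because the required $q$ grows with $L_0/\epsilon$, which is unbounded. However, $R$ only has to bound the *error* of the slope $\hat g$. When $q^2$ is a large multiple of $dH$, solving $\tilde M$ yields slopes more accurate than those used to build it. The next section repeats this step.

## 4. Algorithms

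### 4.1. General Averagers

The inputs are $\delta\in(0,1]$ and a number of stages $\tau\ge1$. No knowledge of $\epsilon$, $w_0$ or $L_0$ is used. Set

$$q=\Big\lceil16\sqrt{kH/\delta}\,\Big\rceil,\qquad K=\lceil H\ln(64/\delta)\rceil,\qquad \nu=\frac{\delta\,2^{-\tau}}{16},\qquad R_t=2^{2-t}H .$$

Let $\lfloor\cdot\rfloor_\nu$ denote rounding down to a multiple of $\nu$.

**Algorithm 1** Robust value iteration with recentering

1. Give each cell one abstract state, with potential $0$ and value $w(j)=0$.
2. For $t=1,\dots,\tau$:
   - (a) Let $u=Uw$. On each cell, set $\hat g_l=\lfloor u(i_l)-u(i_0)\rfloor_\nu$ for $l=1,\dots,d$.
   - (b) On each cell, add the block with slope $\hat g$ and radius $R_t$. Give the new abstract states the value $-\infty$.
   - (c) Repeat $K$ times: $w\leftarrow\lfloor\widetilde{\mathcal T}w\rfloor_\nu$.
3. Output $\pi=\pi_{Uw}$.

**Theorem 2 (main result).** *For every MDP and every kernel averager, the output of Algorithm 1 satisfies*

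$$\|v^*-v^\pi\|_\infty\le\frac{\gamma}{1-\gamma}\Big(2\epsilon+\delta\max\{\epsilon,2^{-\tau}\}\Big). \tag{5}$$

*In particular, the loss is at most $(2+\delta)\gamma\epsilon/(1-\gamma)$ once $\tau\ge\log_2(1/\epsilon)$. The algorithm makes $\tau K$ sweeps. It uses $n(1+\tau q^{k-1})$ abstract states and $O(\tau+\log(kH/\delta))$ bits per abstract state.*

*Proof.* We first show that $w\le\lfloor\widetilde{\mathcal T}w\rfloor_\nu$ throughout. This holds initially because rewards are nonnegative. Step (b) leaves $Uw$ unchanged and adds only entries equal to $-\infty$, so it preserves the inequality. Step (c) preserves it because the update is monotone.

It follows that $u=Uw$ never decreases. By Lemma 1, $0\le u\le v^*$ at all times. Let $e_t$ be the value of $\|v^*-u\|_\infty$ after stage $t$, so that $H\ge e_0\ge e_1\ge\cdots\ge e_\tau$.

Call stage $t$ *good* if $e_{t-1}\le R_t$ and all the blocks it adds are valid. Stage 1 is good: there $\hat g=0$, and $|g_l|\le H+2\epsilon\le2H=R_1$.

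An update replaces $u$ by a function that is at least $\Pi\mathcal Tu-\nu$. In a good stage, Lemma 2 shows that it turns an error $e$ into an error of at most $\gamma e+2\epsilon+4dR_t/q^2+\nu$. Our parameters satisfy

$$\gamma^K\le\frac\delta{64},\qquad\frac{4dH}{q^2}\le\frac\delta{64},\qquad H\nu=\frac{\delta R_\tau}{64}\le\frac{\delta R_t}{64}.$$

Hence every good stage ends with

$$e_t\le\gamma^KR_t+H\Big(2\epsilon+\frac{4dR_t}{q^2}+\nu\Big)\le2\epsilon H+\frac{3\delta R_t}{64}. \tag{6}$$

Suppose that stage $t<\tau$ is good and $R_t\ge16\epsilon H$. At its end, all entries of $\Phi w_0-u$ lie in $[-\epsilon,e_t+\epsilon]$. By (2) and (6), the slopes of the next stage satisfy

$$\|g-\hat g\|_\infty\le e_t+2\epsilon+\nu\le4\epsilon H+\frac{R_t}{16}\le\frac{5R_t}{16}<R_{t+1}.$$

The same chain gives $e_t\le R_{t+1}$, so stage $t+1$ is good.

Now let $t$ be the first stage with $R_t<16\epsilon H$, or $t=\tau$ if there is none. By induction this stage is good, and in both cases $R_t\le16H\max\{\epsilon,2^{-\tau}\}$. From (6),

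$$e_\tau\le e_t\le2\epsilon H+\delta H\max\{\epsilon,2^{-\tau}\}.$$

Lemma 1 gives (5).

It remains to count resources. An update takes one sweep: on reading the record of $i$, compute $(\mathcal TUw)(i)$ and update the running minimum of each abstract state on the cell of $i$. Rounding commutes with minima, so it can be done immediately. Steps (a) and (b) read no records. The memory holds two vectors indexed by $\tilde S$, together with $d$ slope coordinates per block and the loop counters. Since $0\le u\le H$, all slope coordinates, potentials and finite values have magnitude $O(kH)$. The stored values and slopes are multiples of $\nu$, which gives the bit count. □

A sweep takes $O(k\tau q^{k-1})$ arithmetic operations per nonzero transition probability. The running time is therefore polynomial in the model size, $H$, $1/\delta$ and $\tau$ when $k$ is fixed.

For $\tau\ge\log_2(1/\epsilon)$, bound (5) is smaller than $(2\epsilon+L_0)H$ whenever $L_0\ge\delta\epsilon$. With $\delta\le1-\gamma$ it is smaller for every $L_0\ge0$. If $\epsilon=0$, as in the example of Section 3, the bound decreases geometrically in $\tau$.

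### 4.2. Smooth Kernels

When many smooth kernels overlap in a space of low dimension $D$, the exponent $k-1$ can be replaced by $D$.

Suppose that $S\subset[0,1]^D$ and that, on each cell, $x(\cdot)$ extends to a $C^2$ map on the cube. This covers normalized Gaussian weights on the $k$ nearest representatives, with cells given by the neighbor sets, because $x(i)$ is an affine function of $\Phi_i$. Let $\Lambda\ge1$ bound the absolute first partial derivatives and the Hessian spectral norm of $\langle a,x(\cdot)\rangle$, for all cells and all $\|a\|_\infty\le1$. This constant depends on the kernels and cells, but not on $r$, $p$ or $\gamma$.

**Corollary 1.** *In this setting, (5) is attained with $\tau K$ sweeps and $n(1+\tau q^D)$ abstract states, where $q=\lceil16\sqrt{\Lambda DH/\delta}\,\rceil$.*

*Proof.* Put $L=\Lambda R$ and replace (4) by $b_y(i)=\langle\hat g,x(i)\rangle-L\|i-y\|_2^2$. Here $y$ ranges over the centers of $q^d$ equal subcubes of $[-\frac12,\frac32]^D$.

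For a valid block, let $\psi=\langle g-\hat g,x(\cdot)\rangle$ and $f=\Phi w_0$. Given $i$, choose $y$ within $1/q$ of $i+\nabla\psi(i)/(2L)$ in every coordinate. Up to a constant, $f-b_y$ is the restriction of $\psi+L\|\cdot-y\|_2^2$ to the cell. This function is $L$-strongly convex on the cube, and its gradient at $i$ has norm at most $2L\sqrt D/q$. Its minimum is thus at most $2LD/q^2$ below its value at $i$.

Hence $\Pi f\ge f-2\Lambda DR/q^2$, and Lemma 2 holds with $2\Lambda D$ in place of $4d$. Since $2\Lambda DH/q^2\le\delta/64$, the proof of (5) is unchanged. □

## 5. Lower Bounds

### 5.1. The Constant

**Theorem 3.** *Fix $\gamma\in(0,1)$, $\bar\epsilon\in(0,\frac14]$ and $\beta<2$. There are $c>0$, an action set $A$ and arbitrarily large state sets $S$ with the following property. For the averager with one constant feature, every sweep algorithm with $B\le c|S|$ has expected loss at least $\beta\gamma\bar\epsilon H$ on some MDP with $\epsilon\le\bar\epsilon$. This holds for any number of sweeps.*

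*Proof.* Let $S$ consist of $N$ complete $|A|$-ary trees of depth $\Delta$. Independently for each internal node, mark one of its children uniformly at random. Put $h(i)=\bar\epsilon$ on marked nodes and $h(i)=-\bar\epsilon$ elsewhere.

At an internal node $i$, each action moves to the corresponding child and earns $\frac12+h(i)-\gamma\bar\epsilon$. A leaf $i$ is absorbing with reward $\frac12+(1-\gamma)h(i)$. Substitution into the Bellman equation gives $v^*=H/2+h$, so $\epsilon\le\bar\epsilon$. Moving to an unmarked child is suboptimal by exactly $2\gamma\bar\epsilon$. The loss of a policy at a root is therefore

$$2\gamma\bar\epsilon\sum_{t<\Delta}\gamma^t\Pr(\text{step }t\text{ goes to an unmarked child})\;\in\;[0,2\gamma\bar\epsilon H]. \tag{7}$$

Let $Z$ be the final memory and let $W_1,\dots,W_N$ be the markings of the trees. These markings are independent, so the mutual informations satisfy $\sum_jI(Z;W_j)\le B$. By Pinsker's inequality, for some $j$ the law of $(Z,W_j)$ is within total variation $\sqrt{B/N}$ of the product of its marginals.

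For this tree, (7) is a function of $(Z,W_j)$. The records at depths up to $t$ do not depend on the marks at depth $t+1$. Under the product law, each probability in (7) thus has mean $1-1/|A|$. Under the true law, the expected loss is at least

$$2\gamma\bar\epsilon H\Big[\Big(1-\frac1{|A|}\Big)(1-\gamma^\Delta)-\sqrt{B/N}\Big].$$

Choose $|A|$ and $\Delta$ so that the product in the bracket exceeds $\beta/2$. This fixes $|S|/N$, so for small enough $c$ the whole bracket is at least $\beta/2$. Some marking then gives the claimed loss. □

### 5.2. The Size of the Robust MDP

We use the following theorem (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). Two players hold subsets $X_0$ and $X_1$ of an $N$-element set, with $|X_0\cap X_1|\le1$. Every randomized protocol that decides whether the sets intersect, with error at most $1/3$, communicates $\Omega(N)$ bits.

**Theorem 4.** *There are absolute constants $c,c'>0$ such that the following holds. Let $k\ge5$, $\alpha\ge1$ and $H\ge768\alpha$, and put*

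$$\bar\epsilon=\frac1{2H},\qquad Q=\Big\lfloor\sqrt{H/(192\alpha)}\Big\rfloor .$$

*Call a sweep algorithm accurate if, on every MDP with $\epsilon\le\bar\epsilon$, its loss is at most $\alpha\bar\epsilon H$ with probability at least $2/3$.*

*(a) For infinitely many $n$ there are $S$, $A$ and an averager with $n$ cells and $k$ kernels per cell for which every accurate algorithm has $PB\ge c\,nQ^{k-4}$.*

*(b) There are $S$, $A$ and an averager with $m=k$ for which every accurate algorithm has $PB\ge c\,e^{k/100}-c'Hk$.*

*Proof.* We prove (a) first. In the hard MDP the agent carries a label and pays to change it. It can keep a label forever at no cost only if the label belongs to both players' sets.

*The averager.* A maximal $1/Q$-separated subset of the unit ball of $\mathbb R^{k-2}$ has at least $G=Q^{k-2}$ points, by comparing volumes. Lifting $G$ of them to the upper hemisphere gives $G$ unit vectors in $\mathbb R^{k-1}$ at mutual distance at least $1/Q$.

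Let $F=8Q^2$ and let $s\ge\max\{F,G\}$ be prime. The set of labels, which is also the action set, is $A=\{0,\dots,G-1\}\times\mathbb Z_s$. For a label $a$, let $z_a$ be the unit vector indexed by its first coordinate. A *line* is a set

$$\{(j,\lambda j+\mu):0\le j<G\},\qquad 0\le\lambda<F,\quad\mu\in\mathbb Z_s .$$

There are $n=Fs$ lines. Each label lies on $F$ lines, and two distinct labels share at most one line.

The states are the triples $(\theta,\ell,a)$ with $\theta\in\{0,1\}$, $\ell$ a line and $a\in\ell$. The states with a given $\ell$ form a cell, which has its own $k$ kernels. Their weights at $(\theta,\ell,a)$ are the barycentric coordinates of $z_a$ in a fixed simplex containing the unit ball of $\mathbb R^{k-1}$. Thus $\Phi$ represents every function that is affine in $z_a$ on each cell.

*The MDP.* For $a\in\ell$ and $a'\in A$ put

$$\rho_\ell(a,a')=\begin{cases}\frac14\|z_a-z_{a'}\|_2^2=\frac12\big(1-\langle z_a,z_{a'}\rangle\big),&a'\in\ell,\\[2pt]1,&a'\notin\ell.\end{cases}$$

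For $a'\ne a$ this lies in $[\eta,1]$, where $\eta=1/(4Q^2)$. We specify costs, and take the reward to be one minus the cost. Given $X_0,X_1\subseteq A$, the actions at $(\theta,\ell,a)$ are as follows.

- Action $a$ (*stay*) leads to $(1-\theta,\ell,a)$. It costs $0$ if $a\in X_\theta$ and $1$ otherwise.
- Action $a'\ne a$ (*switch*) costs $\rho_\ell(a,a')$. It leads to $(1-\theta,\ell',a')$, where $\ell'$ is a uniformly random line through $a'$.

The records with first coordinate $\theta$ depend on the inputs only through $X_\theta$.

*The optimal value.* Suppose that $X_0\cap X_1=\{a^*\}$. We claim that the optimal cost $J=H-v^*$ is

$$J(\theta,\ell,a)=\begin{cases}\gamma\rho_\ell(a,a^*),&a\in X_\theta,\\ \rho_\ell(a,a^*),&a\notin X_\theta.\end{cases} \tag{8}$$

It suffices to check the Bellman equation. At $a=a^*$, staying gives zero and no action gives less. For $a\ne a^*$ there are three kinds of action.

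- Switching to $a^*$ gives $\rho_\ell(a,a^*)$.
- Staying gives $\gamma\rho_\ell(a,a^*)$ if $a\in X_\theta$, because then $a\notin X_{1-\theta}$. Otherwise it gives at least $1$.
- After switching to $a'\ne a^*$, the new line misses $a^*$ with probability at least $1-1/F$, and then (8) is at least $\gamma$ at the new state. This action gives at least $\eta+\gamma^2(1-1/F)\ge\eta+1-2/H-1/F\ge1$, since $1/F=\eta/2$ and $2/H\le\eta/2$.

The minimum over the actions is (8), as claimed. The function $\frac{1+\gamma}2\rho_\ell(a,a^*)$ is affine in $z_a$ on each cell and is within $(1-\gamma)/2$ of $J$. Hence $\epsilon\le\bar\epsilon$.

*A good policy finds $a^*$.* Run a policy with loss at most $\alpha\bar\epsilon H=\alpha/2$ from a fixed state. Its expected discounted cost is at most $1+\alpha/2\le3\alpha/2$.

Consider its first $2\lfloor H/4\rfloor$ steps, during which $\gamma^t\ge1-t/H\ge\frac12$. Every nonzero cost is at least $\eta$, and two consecutive steps can both be free only at label $a^*$. A trajectory that avoids $a^*$ during these steps therefore pays at least

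$$\frac\eta2\Big\lfloor\frac H4\Big\rfloor\ge\frac{\eta H}{16}\ge3\alpha .$$

By Markov's inequality, the trajectory visits label $a^*$ with probability at least $\frac12$.

*The protocol.* Place the records with $\theta=0$ first. The two players simulate an accurate algorithm by exchanging its memory. After at most $2PB$ bits, both know the final memory. They then simulate the trajectory above: the player who holds the current record samples the next state and announces it. Both players also announce whether each visited label belongs to their set. This takes $O(H\log|S|)$ bits.

They report an intersection only if they find a common label, so they never err on disjoint sets. If the sets share one element, they find it with probability at least $\frac23\cdot\frac12=\frac13$. Three independent repetitions reduce the error to at most $8/27$. Consequently

$$6PB+O(H\log|S|)\ge\Omega(|A|). \tag{9}$$

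Here $|A|=Gs=nQ^{k-4}/8$ and $|S|=2FGs$. For all large primes $s$ the logarithmic term is negligible, which proves (a).

For (b), take $\lfloor e^{(k-1)/100}\rfloor$ labels, with unit vectors $z_a\in\mathbb R^{k-1}$ such that $|\langle z_a,z_{a'}\rangle|\le\frac15$ for $a\ne a'$. Such vectors exist by a union bound. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors violates the condition with probability at most $2e^{-(k-1)/50}$.

Use the same MDP with a single line containing all labels. Now $\rho_\ell(a,a')\in[\frac25,\frac35]$ for $a\ne a'$. Switching to $a'\ne a^*$ gives at least $\frac25(1+\gamma^2)\ge\frac35$, so (8) still holds. The rest of the argument applies with $\eta=\frac25$. Since $|S|=2|A|$, inequality (9) gives (b). □

To compare the bounds, fix $k$ and take $\alpha=3$. Algorithm 1 with $\delta=1$ and $\tau=\lceil\log_2(2H)\rceil$ is accurate. On the averagers of part (a), the least possible value of $PB$ therefore lies between

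$$\Omega\big(nH^{(k-4)/2}\big)\qquad\text{and}\qquad O\big(nH^{(k+1)/2}\log^3H\big).$$

The exponent $k/2$ is thus correct up to an additive constant, which we have not determined. Part (b) with $\alpha=H/768$ shows that memory and sweeps polynomial in $m$ and $H$ cannot guarantee even a loss of $\epsilon H^2/768$ for all averagers. Theorem 4 uses large action sets and an adversarial order of the records, and makes no claim about algorithms with random access to the model.
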